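# PAC-Bayesian Guarantees for Learning-to-Optimize: Uniformity without a Covering Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sucker, Fadili and Ochs bound the risk of a learned optimization algorithm uniformly over the posterior and over a parameter $\lambda$ from a compact set. They pay for the latter with a covering term. We prove that, with no additional assumption on the loss, their bound holds for all $\lambda>0$ at once, with $\log 2$ in place of the covering term. Earlier methods for optimizing $\lambda$ need either an unbounded additive term or a factor larger than one in front of the divergence. For bounded losses, a second argument reduces the term $\log(2\sqrt N)$ in the PAC-Bayes-kl inequality to $\log\log N+O(1)$, which is progress on a problem posed by Langford in 2002. An example shows that neither bound remains valid at all confidence levels if the additive term is dropped entirely.

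## 1 Introduction

An optimization algorithm whose hyperparameters were fitted to example problems is usually too complicated for a worst-case analysis. One can still certify its average performance on new problems from the same distribution. Sucker, Fadili and Ochs (2024), abbreviated SFO below, give such a certificate for unbounded losses. By their main result, with probability at least $1-\varepsilon$ over $N$ training problems,

$$
\mathbb Q[\mathcal R_g]\le \mathbb Q[\hat{\mathcal R}_g]+\frac{D(\mathbb Q)+\log(K/\varepsilon)+C_{\mathcal O}}{\lambda}+\frac{\lambda}{2N}\mathbb Q[V_g] \tag{1}
$$

for every posterior $\mathbb Q$ and every $\lambda$ in a compact set $\Gamma$. Here $\mathcal R_g$ and $\hat{\mathcal R}_g$ are the true and empirical risk on a sublevel set, $V_g$ bounds a second moment, and $D(\mathbb Q)$ is the Kullback–Leibler divergence from the prior. The set $\Gamma$ is covered by $K$ pieces, on each of which a log-partition function is assumed to vary by at most $C_{\mathcal O}$.

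The best $\lambda$ depends on the data, so one would like $\Gamma$ to be rich. In the experiments of SFO this makes $\log K$ almost four times as large as $\log(1/\varepsilon)$. Our first question is therefore:

> *How much does it really cost to choose $\lambda$ after seeing the data?*

We show that it costs at most $\log 2$. The precise statement is Theorem 10.

**Theorem 1 (Informal).** *With probability at least $1-\varepsilon$, inequality (1) holds for all $\lambda>0$ and all $\mathbb Q$, with $K=2$ and $C_{\mathcal O}=0$. Consequently,*

$$
\mathbb Q[\mathcal R_g]\le \mathbb Q[\hat{\mathcal R}_g]+\sqrt{\frac{2\,\mathbb Q[V_g]\,\bigl(D(\mathbb Q)+\log(2/\varepsilon)\bigr)}{N}} .
$$

A complete certificate must also bound the probability that the algorithm misses the sublevel set. This is the risk of a bounded loss, for which the standard tool is the PAC-Bayes-kl inequality. That inequality also contains an optimization over a parameter, and charges $\log(2\sqrt N)$ for it. This leads to a second question:

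> *Is a term of order $\log N$ necessary in the PAC-Bayes-kl inequality?*

It is not. The precise statement is Theorem 15.

**Theorem 2 (Informal).** *The PAC-Bayes-kl upper bound on the risk holds with $400\log N$ in place of $2\sqrt N$.*

### 1.1 Related Work

We discuss only the results closest to ours. Alquier (2024) surveys PAC-Bayesian bounds in general.

#### 1.1.1 Generalization Bounds for Learned Optimizers

The approach of SFO has been extended to stopping times and convergence rates (Ochs and Sucker, 2024) and to convergence itself (Sucker and Ochs, 2024). Sambharya and Stellato (2024) certify learned optimizers by inverting the binary relative entropy. *We improve the underlying generalization inequalities and leave the algorithms unchanged.*

#### 1.1.2 Choice of the Parameter

A bound proved for fixed $\lambda$ cannot simply be minimized afterwards (Banerjee and Montúfar, 2021, Remark 14). The classical remedy is a union bound over a grid (Catoni, 2007). Two recent results give parameter-free bounds for unbounded losses. Rodríguez-Gálvez et al. (2024a) replace $D(\mathbb Q)+\log(1/\varepsilon)$ by $1.1D(\mathbb Q)+\log(10e\pi^2/\varepsilon)$. Casado et al. (2024) replace it by $\frac{N}{N-1}(D(\mathbb Q)+\log(N/\varepsilon))$. Rodríguez-Gálvez et al. (2024b) treat losses with finitely many moments, with both the factor $1.1$ and a term of order $\log N$. *For moment bounds on non-negative losses we obtain $D(\mathbb Q)+\log(2/\varepsilon)$.*

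#### 1.1.3 The PAC-Bayes-kl Inequality

This inequality is due to Langford and Seeger (2001), and the term $\log(2\sqrt N)$ to Maurer (2004). Maurer also showed that the exponential moment used in the proof is at least $\sqrt N$. He noted that smaller additive terms were available if the divergence is multiplied by a constant larger than one. Whether the term can be removed is Problem 6.1.2 of Langford (2002), and Foong et al. (2021) study the resulting conjectured bound. To our knowledge the order $\log N$ has not been improved (compare Seldin, 2025, Section 3.6.3). *We reduce it to $\log\log N$ and keep the factor one in front of the divergence.*

#### 1.1.4 Maximal Inequalities

Our first proof combines two known devices. One is Doob's maximal argument in the form that Newman and Wright (1982) gave it for demimartingales. The other is Poissonization, which loses a factor of two on monotone events (Mitzenmacher and Upfal, 2005, Section 5.4). Ming et al. (2026) recently used demi-supermartingales to show that a constant betting fraction can be optimized at no cost. In our terms, this is the case of a single hyperparameter.

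Our second proof uses the $L^2$ maximal theorem of Stein (1961) and Rota (1962), together with a dyadic splitting in the manner of Rademacher and Menshov. The closest result is the logarithmic weak-type bound of Spector and Stockdale (2026) for the Euclidean heat semigroup, which they prove by partial balayage. *We prove maximal inequalities for averages over an arbitrary prior and use them in place of the union bound.*

Section 2 fixes the setting. Section 3 proves the general theorem, and Section 4 applies it to learned optimization algorithms. Section 5 treats the kl inequality, and Section 6 quantifies the effect on the learning procedure. Proofs of auxiliary results are in the appendices.

## 2 Problem Setup & Assumptions

### 2.1 Notation

We write $\mu[f]$ for the integral of $f$ with respect to $\mu$, and $f\cdot\mu$ for the measure with density $f$. Logarithms are natural unless a base is shown. The binary relative entropy is

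$$
\operatorname{kl}(a\|r)=a\log\frac ar+(1-a)\log\frac{1-a}{1-r},
$$

with the usual conventions on the boundary. A statement holds "with probability at least $1-\varepsilon$" if it holds on a measurable event of at least that probability. Throughout, $\varepsilon\in(0,1)$.

### 2.2 Main Assumptions and Definitions

The first two assumptions are in force everywhere.

**Assumption 1.** The data set $S=(Z_1,\dots,Z_N)$ consists of independent problem instances with common law $\nu$ on a measurable space $\mathcal Z$.

**Assumption 2.** The prior $\mathbb P_H$ is a probability measure on a measurable space $\mathcal H$ of hyperparameters, and it does not depend on $S$.

A prior learned from separate, independent data is covered by conditioning on those data. We put $D(\mathbb Q)=D_{\mathrm{KL}}(\mathbb Q\|\mathbb P_H)$. A *posterior* is a probability measure $\mathbb Q$ with $D(\mathbb Q)<\infty$, since all our bounds are trivial otherwise. We abbreviate

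$$
\Delta(\mathbb Q)=\frac{D(\mathbb Q)+\log(2/\varepsilon)}{N}.
$$

For a measurable loss $X:\mathcal H\times\mathcal Z\to[0,\infty]$, the risk, the empirical risk and the moments are

$$
\mathcal R(h)=\nu[X(h,\cdot)],\qquad \hat{\mathcal R}(h)=\frac1N\sum_{i=1}^NX(h,Z_i),\qquad m_\alpha(h)=\nu[X(h,\cdot)^\alpha].
$$

The next assumption takes the place of the covering assumption of SFO.

**Assumption 3.** The set $\Gamma\subset\mathbb R$ is an open interval, and $F_\lambda:\mathcal H\times\mathcal Z\to[0,\infty]$ is measurable for each $\lambda\in\Gamma$. The maps $\lambda\mapsto F_\lambda(h,z)$ are right-continuous, and they are either all non-decreasing or all non-increasing.

It holds for $F_\lambda=\lambda X/N$ and $\Gamma=(0,\infty)$, whatever the non-negative loss $X$. For a finite sequence $s=(z_1,\dots,z_m)$ of any length, we define

$$
\psi_\lambda(h)=\nu\bigl[1-e^{-F_\lambda(h,\cdot)}\bigr],\qquad
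c(\lambda,s)=\int\exp\Bigl(N\psi_\lambda(h)-\sum_{i=1}^mF_\lambda(h,z_i)\Bigr)\,\mathbb P_H(dh). \tag{2}
$$

## 3 General PAC-Bayesian Theorem

Uniformity in the posterior comes from the classical change-of-measure inequality.

**Lemma 3 (Donsker and Varadhan, 1975).** *Let $f:\mathcal H\to[-\infty,\infty)$ be measurable and bounded above. Every posterior satisfies $\mathbb Q[f]\le D(\mathbb Q)+\log\mathbb P_H[e^f]$. If $\mathbb P_H[e^f]>0$, equality holds for $\mathbb Q\propto e^f\cdot\mathbb P_H$.*

Uniformity in $\lambda$ comes from the following maximal inequality, which is proved in Appendix B.

**Lemma 4.** *Under Assumption 3, $\mathbb P\{\sup_{\lambda\in\Gamma}c(\lambda,S)>\tau\}\le 2/\tau$ for every $\tau>0$.*

The idea is as follows. If the sample size is Poisson with mean $N$, then $c(\lambda,\cdot)$ is the likelihood ratio of a randomly thinned sample, and a larger $F_\lambda$ means more thinning. Deleting data can only increase each of the functions $c(\lambda,\cdot)$. Together, these two facts turn the union bound into a telescoping sum.

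**Theorem 5.** *Under Assumption 3, with probability at least $1-\varepsilon$, all $\lambda\in\Gamma$ and all posteriors $\mathbb Q$ satisfy*

$$
\mathbb Q[\psi_\lambda]\le\frac1N\sum_{i=1}^N\mathbb Q[F_\lambda(\cdot,Z_i)]+\Delta(\mathbb Q).
$$

*Proof.* By Lemma 4, with probability at least $1-\varepsilon$ we have $c(\lambda,S)\le2/\varepsilon$ for all $\lambda$. On this event, apply Lemma 3 to $f=N\psi_\lambda-\sum_iF_\lambda(\cdot,Z_i)$, which is at most $N$. This gives $\mathbb Q[f]\le D(\mathbb Q)+\log(2/\varepsilon)$. Divide by $N$ and rearrange. ∎

**Remark 6.** The theorem needs no moment condition, no compactness and no modulus of continuity in $\lambda$. The index does not have to be a temperature, as Example 12 shows.

The following bounds on the risk are derived in Appendix C.

**Corollary 7 (PAC-Bayesian Generalization Bounds).** *Let $X\ge0$ be a measurable loss. With probability at least $1-\varepsilon$, the following hold simultaneously for all posteriors $\mathbb Q$.*

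*(i) For all $\lambda>0$ and $\alpha\in(1,2]$,*

$$
\mathbb Q[\mathcal R]\le\mathbb Q[\hat{\mathcal R}]+\frac{D(\mathbb Q)+\log(2/\varepsilon)}{\lambda}+\frac1\alpha\Bigl(\frac\lambda N\Bigr)^{\alpha-1}\mathbb Q[m_\alpha].
$$

*(ii) For all $\alpha\in(1,2]$,*

$$
\mathbb Q[\mathcal R]\le\mathbb Q[\hat{\mathcal R}]+\mathbb Q[m_\alpha]^{1/\alpha}\Bigl(\frac{\alpha}{\alpha-1}\Delta(\mathbb Q)\Bigr)^{1-1/\alpha}.
$$

*(iii) If $X\le b$ for a constant $b>0$, then $(1-e^{-t})\,\mathbb Q[\mathcal R]\le t\,\mathbb Q[\hat{\mathcal R}]+b\Delta(\mathbb Q)$ for all $t>0$, and*

$$
\mathbb Q[\mathcal R]\le\mathbb Q[\hat{\mathcal R}]+\sqrt{2b\,\mathbb Q[\hat{\mathcal R}]\,\Delta(\mathbb Q)}+b\Delta(\mathbb Q).
$$

**Example 8.** For $\alpha=2$, the remainder in (ii) is $\sqrt{2\mathbb Q[m_2]\Delta(\mathbb Q)}$.

- For a single hyperparameter, this is the lower-tail inequality of Maurer (2003), with $2/\varepsilon$ in place of $1/\varepsilon$.
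- The theorem of Casado et al. (2024), applied with the cumulant bound $t^2m_2(h)/2$, gives the remainder $\sqrt{2\mathbb Q[m_2](D(\mathbb Q)+\log(N/\varepsilon))/(N-1)}$. Ours improves on this for every $N\ge2$.
- Rodríguez-Gálvez et al. (2024a) derive the fast-rate and mixed-rate bounds in (iii) with $\log(\xi(N)/\varepsilon)$, where $\xi(N)\ge\sqrt N$. Part (iii) replaces $\xi(N)$ by $2$.

## 4 Learning-to-Optimize with Guarantees

Let $\ell:\mathbb R^d\times\mathcal Z\to[0,\infty]$ be a measurable objective. Let $\mathcal A(h,z)$ be the measurable output of an algorithm with hyperparameters $h$, run on instance $z$ from a fixed point $x^{(0)}$. Following SFO, we write $\ell(h,z)$ for $\ell(\mathcal A(h,z),z)$.

### 4.1 Worst-Case Bounds

We first take the loss $X=\ell$ and suppose that a worst-case estimate is available.

**Theorem 9.** *Let $\omega:\mathcal H\to[0,\infty)$ be measurable, and suppose that $\ell(h,\cdot)\le\omega(h)\ell(x^{(0)},\cdot)$ holds $\nu$-almost surely for each $h$. Suppose also that $\nu[\ell(x^{(0)},\cdot)^2]<\infty$. With probability at least $1-\varepsilon$, all posteriors satisfy*

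$$
\mathbb Q[\mathcal R]\le\mathbb Q[\hat{\mathcal R}]+\sqrt{2\,\mathbb Q[\omega^2]\;\nu[\ell(x^{(0)},\cdot)^2]\;\Delta(\mathbb Q)} .
$$

*Proof.* We have $m_2(h)\le\omega(h)^2\nu[\ell(x^{(0)},\cdot)^2]$. Apply Corollary 7(ii) with $\alpha=2$. ∎

### 4.2 Conditional Boundedness

SFO allow the algorithm to diverge occasionally by conditioning on a sublevel set. Fix a measurable $g:\mathcal Z\to\mathbb R$, and put

$$
L_h=\{z:\ell(h,z)\le g(z)\},\qquad p(h)=\nu[L_h].
$$

For $p(h)>0$, the quantities in (1) are

$$
\mathcal R_g(h)=\frac{\nu[\ell(h,\cdot)\mathbf 1_{L_h}]}{p(h)},\qquad
\hat{\mathcal R}_g(h)=\frac{\sum_{i}\ell(h,Z_i)\mathbf 1_{L_h}(Z_i)}{Np(h)},\qquad
V_g(h)=\frac{\nu[g^2\mathbf 1_{L_h}]}{p(h)^2}.
$$

**Theorem 10.** *Suppose that $\mathbb P_H\{p>0\}=1$. With probability at least $1-\varepsilon$, all $\lambda>0$ and all posteriors satisfy*

$$
\mathbb Q[\mathcal R_g]\le \mathbb Q[\hat{\mathcal R}_g]+\frac{D(\mathbb Q)+\log(2/\varepsilon)}{\lambda}+\frac{\lambda}{2N}\mathbb Q[V_g]. \tag{3}
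$$

*On the same event, $\mathbb Q[\mathcal R_g]\le\mathbb Q[\hat{\mathcal R}_g]+\sqrt{2\,\mathbb Q[V_g]\,\Delta(\mathbb Q)}$ for all posteriors.*

*Proof.* Put $X(h,z)=\ell(h,z)\mathbf 1_{L_h}(z)/p(h)$ if $p(h)>0$, and $X(h,z)=0$ otherwise. This function is measurable, because $\{\ell\le g\}$ is a measurable subset of $\mathcal H\times\mathcal Z$ and $p$ is measurable by Fubini's theorem. Where $p>0$, the risk of $X$ is $\mathcal R_g$, its empirical risk is $\hat{\mathcal R}_g$, and $m_2\le V_g$. Every posterior is concentrated on $\{p>0\}$. Apply Corollary 7(i) and (ii) with $\alpha=2$. ∎

Thus (3) is strictly stronger than (1) whenever $\log K+C_{\mathcal O}>\log2$, and the minimizing $\lambda$ is always admissible.

**Example 11.** Let $g\equiv\vartheta>0$, and suppose that $p\ge p_l>0$ almost surely under the prior. Provided that the optimal $\lambda$ lies in $\Gamma$, SFO obtain the remainder

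$$
\frac{\vartheta}{p_l}\sqrt{\frac{2\,(D(\mathbb Q)+\log(K/\varepsilon)+C_{\mathcal O})}{N}}.
$$

Outside a prior-null set we have $V_g\le\vartheta^2/p_l$ and $X\le\vartheta/p_l$. Corollary 7 therefore gives, without that proviso,

$$
\mathbb Q[\mathcal R_g]-\mathbb Q[\hat{\mathcal R}_g]\le\min\left\{\vartheta\sqrt{\frac{2\Delta(\mathbb Q)}{p_l}},\ \sqrt{\frac{2\vartheta\,\mathbb Q[\hat{\mathcal R}_g]\,\Delta(\mathbb Q)}{p_l}}+\frac{\vartheta\Delta(\mathbb Q)}{p_l}\right\}.
$$

The second expression has order $1/N$ when the empirical risk does and the divergence is bounded.

**Example 12.** Instead of the temperature, the target accuracy can be chosen from the data. Fix $t>0$ and apply Theorem 5 to $F_\vartheta=t\,\mathbf 1\{\ell>\vartheta\}$. With probability at least $1-\varepsilon$, all $\vartheta>0$ and all posteriors satisfy

$$
(1-e^{-t})\,(\mathbb Q\otimes\nu)\{\ell>\vartheta\}\le\frac tN\sum_{i=1}^N\mathbb Q\{\ell(\cdot,Z_i)>\vartheta\}+\Delta(\mathbb Q).
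$$

## 5 Certifying the Sublevel Probability

The failure probability $1-p(h)$ is the risk of the loss $1-\mathbf 1_{L_h}$. In this section, $X$ is any loss with values in $[0,1]$. Corollary 7(iii) applies to it and is accurate when the risk is small. It does not capture the factor $1-\mathcal R$ in the variance of a Bernoulli variable, whereas the kl inequality does. The likelihood ratios behind the kl inequality are not monotone under deletion of data, so a different argument is needed.

### 5.1 An Iterated Logarithm in the kl Inequality

Put $q=1-\mathcal R$. Let $Y(h,z)=(1-X(h,z))/q(h)$ if $q(h)>0$, and $Y(h,z)=1$ otherwise. Then $Y\ge0$ and $\nu[Y(h,\cdot)]=1$. For $s\in\mathcal Z^N$, define

$$
W_\rho(h,s)=\prod_{i=1}^N\bigl(1-\rho+\rho Y(h,z_i)\bigr)\quad\text{for }0\le\rho\le1,\qquad W_\rho=0\quad\text{for }\rho>1.
$$

A union bound over $n$ values of $\rho$ would cost a factor $n$. The next lemma, proved in Appendix D, reduces this factor to $O(\log n)$.

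**Lemma 13.** *Let $\mu$ be a finite measure on $\mathcal H$, let $w:\mathcal H\to[0,\infty)$ be measurable, and let $0<\beta_1<\dots<\beta_n$. Put $f_k(s)=\int W_{\beta_kw(h)}(h,s)\,\mu(dh)$. Then, for every $\tau>0$,*

$$
\mathbb P\Bigl\{\max_{k\le n}f_k(S)>\tau\Bigr\}\le\bigl(1+4\lceil\log_2n\rceil\bigr)\frac{\mu[\mathcal H]}{\tau}.
$$

The tangent planes of $\operatorname{kl}$ lead to a family with two parameters. For $0<u<v$, put

$$
\sigma(h)=u\mathcal R(h)+vq(h),\qquad
\Phi_{u,v}(h,s)=e^{N(1-\sigma(h))}\prod_{i=1}^N\bigl(uX(h,z_i)+v(1-X(h,z_i))\bigr).
$$

Appendix E reduces this family to Lemma 13 and obtains the following bound.

**Lemma 14.** *Let $N\ge16$. With probability at least $1-\varepsilon$, we have $\mathbb P_H[\Phi_{u,v}(\cdot,S)]\le(400\log N)/\varepsilon$ for all $0<u<v$.*

**Theorem 15.** *Let $X$ take values in $[0,1]$ and let $N\ge16$. With probability at least $1-\varepsilon$, every posterior with $\mathbb Q[\hat{\mathcal R}]<\mathbb Q[\mathcal R]$ satisfies*

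$$
\operatorname{kl}\bigl(\mathbb Q[\hat{\mathcal R}]\,\big\|\,\mathbb Q[\mathcal R]\bigr)\le\frac1N\Bigl(D(\mathbb Q)+\log\frac{400\log N}{\varepsilon}\Bigr).
$$

*With $800$ in place of $400$, the inequality holds for every posterior.*

*Proof.* Work on the event of Lemma 14, and write $a=\mathbb Q[\hat{\mathcal R}]$ and $r=\mathbb Q[\mathcal R]$. By concavity, $\log(uX+v(1-X))\ge X\log u+(1-X)\log v$. Lemma 3 then gives, for all $0<u<v$,

$$
N\bigl(a\log u+(1-a)\log v+1-ur-v(1-r)\bigr)\le\mathbb Q[\log\Phi_{u,v}(\cdot,S)]\le D(\mathbb Q)+\log\frac{400\log N}{\varepsilon}.
$$

If $0<a<r<1$, choose $u=a/r$ and $v=(1-a)/(1-r)$. The left-hand side becomes $N\operatorname{kl}(a\|r)$. If $a=0$, let $u\downarrow0$ instead, and if $r=1$, let $v\uparrow\infty$ instead. For the last assertion, apply the result to $X$ and to $1-X$, each with $\varepsilon/2$. ∎

### 5.2 Some Additive Term Is Necessary

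**Proposition 16.** *For every $N\ge1$ there are a data distribution, a loss in $[0,1]$, a prior and an $\varepsilon<1$ with the following property. If $\log(2/\varepsilon)$ is replaced by $\log(1/\varepsilon)$, then Corollary 7(ii) with $\alpha=2$ fails with probability one. So does the one-sided kl inequality with right-hand side $(D(\mathbb Q)+\log(1/\varepsilon))/N$.*

*Proof.* Let $\mathcal Z=\{0,1\}$ and $\nu\{1\}=\theta=0.9/N$. Take two hyperparameters with losses $X(h_1,z)=z/2$ and $X(h_2,z)=1-z$, and with prior weights $0.65$ and $0.35$. Then $\mathbb P_H[X(\cdot,z)]=0.35-0.025z$.

If the sample contains a $1$, its mean exceeds $\theta$. The posterior $\mathbb Q=\mathbb P_H$ then has $\mathbb Q[\hat{\mathcal R}]<\mathbb Q[\mathcal R]$ and $D(\mathbb Q)=0$.

Otherwise, take $\mathbb Q=\delta_{h_1}$. Its empirical risk is $0$, its risk is $\theta/2$, and its second moment is $\theta/4$. Both $N(\theta/2)^2/(2\cdot\theta/4)$ and $N\operatorname{kl}(0\|\theta/2)$ are at least $0.45$, whereas $D(\mathbb Q)=\log(1/0.65)<0.44$.

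There are finitely many samples. Hence there is a $\gamma>0$ such that every sample admits a posterior with $a=\mathbb Q[\hat{\mathcal R}]<r=\mathbb Q[\mathcal R]$ and

$$
N\min\Bigl\{\frac{(r-a)^2}{2\mathbb Q[m_2]},\ \operatorname{kl}(a\|r)\Bigr\}\ge D(\mathbb Q)+\gamma .
$$

Any $\varepsilon\in(e^{-\gamma},1)$ has the stated property. ∎

In particular, the conjectured bound studied by Foong et al. (2021) is false as a statement about all confidence levels.

## 6 Consequences for the Learning Procedure

SFO learn a posterior by minimizing (1), and the same procedure applies to (3). By Lemma 3, the best posterior for a given $\lambda$ has density proportional to $\exp(-\lambda\hat{\mathcal R}_g-\lambda^2V_g/(2N))$ with respect to the prior. The resulting certificate is

$$
\frac1\lambda\Bigl(\log\frac2\varepsilon-\log\mathbb P_H\bigl[\exp\bigl(-\lambda\hat{\mathcal R}_g-\lambda^2V_g/(2N)\bigr)\bigr]\Bigr).
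$$

It may now be minimized over $(0,\infty)$ by any numerical method, with no further correction.

The experiments of SFO use $N=250$, $\varepsilon=0.05$, a grid of $K=75{,}000$ values of $\lambda$, and a prior with $100$ atoms. Each bound in the table has a remainder of the form $\sqrt{2\mathbb Q[V_g]\,C/N}$. The table evaluates $C$ for these parameters and two sample values of the divergence.

| Bound | $D(\mathbb Q)=0$ | $D(\mathbb Q)=\log100$ |
|---|---|---|
| SFO, if the optimal $\lambda$ is on the grid | 14.2 | 18.8 |
| Rodríguez-Gálvez et al. (2024a), for constant $V_g$ | 8.6 | 13.7 |
| Casado et al. (2024) | 8.6 | 13.2 |
| Theorem 10 | 3.7 | 8.3 |

In these two cases our remainder is $0.51$ and $0.66$ times that of SFO, for the same posterior.

## 7 Discussion and Limitations

For non-negative losses, uniformity in $\lambda$ in the bound of SFO costs at most $\log 2$, and the cost cannot always be zero. For the kl inequality, the cost is at most $\log\log N+O(1)$.

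Four limitations remain. First, we do not know whether $\log\log N$ can be replaced by a constant, so Langford's problem is not completely resolved. Second, Theorem 15 is an improvement in order. We have not optimized its constant, and $400\log N$ falls below $2\sqrt N$ only for $N$ beyond about $10^7$. At small sample sizes the gain comes from Theorem 5. Third, Proposition 16 concerns $\varepsilon$ close to one and says nothing about small $\varepsilon$. Finally, as in SFO, the quantities $p$ and $V_g$ depend on the data distribution and must be bounded before (3) can be evaluated.

## Appendix A. Supplementary Lemmas

For $\rho\in(0,1]$, let $T_\rho$ be the Markov operator on $\mathcal Z^N$ that treats the coordinates independently, keeping each with probability $\rho$ and otherwise redrawing it from $\nu$. It is reversible with respect to $\nu^N$, and $T_\rho T_{\rho'}=T_{\rho\rho'}$. Norms and inner products are those of $L^2(\nu^N)$. The first lemma is the dual form of the Stein–Rota inequality, and we include Rota's short argument.

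**Lemma 17.** *For finitely many disjoint measurable sets $A_j\subset\mathcal Z^N$ and arbitrary $\rho_j\in(0,1]$,*

$$
\Bigl\|\sum_jT_{\rho_j}\mathbf 1_{A_j}\Bigr\|\le2\,\nu^N\Bigl[\bigcup_jA_j\Bigr]^{1/2}.
$$

*Proof.* Relabel so that $\rho_1\ge\rho_2\ge\cdots$, and put $\rho_0=1$. Let $(U_j)$ be the Markov chain with $U_0\sim\nu^N$ and transition $T_{\sqrt{\rho_j/\rho_{j-1}}}$ at step $j$. For $f\in L^2(\nu^N)$, the Markov property and reversibility give

$$
M_j:=\mathbb E[f(U_0)\mid U_j,U_{j+1},\dots]=T_{\sqrt{\rho_j}}f(U_j),\qquad \mathbb E[M_j\mid U_0]=T_{\rho_j}f(U_0).
$$

The sequence $(M_j)$ is a reverse martingale. Jensen's inequality and Doob's $L^2$ inequality therefore yield $\|\max_j|T_{\rho_j}f|\|\le2\|f\|$. By self-adjointness, disjointness and Cauchy–Schwarz,

$$
\Bigl\langle\sum_jT_{\rho_j}\mathbf 1_{A_j},f\Bigr\rangle=\sum_j\int_{A_j}T_{\rho_j}f\,d\nu^N\le2\,\nu^N\Bigl[\bigcup_jA_j\Bigr]^{1/2}\|f\|.
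$$

Take the supremum over $\|f\|\le1$. ∎

**Lemma 18.** *Let $N\ge16$, $\eta=N^{-1/2}$ and $\kappa=\frac12e^{-\sqrt N}$. The following hold pointwise on $\mathcal H\times\mathcal Z^N$.*

*(i) If $0\le\rho\le\kappa$, then $W_\rho\le1.2\,W_\kappa$ and $W_{1-\rho}\le1.2\,W_{1-\kappa}$.*

*(ii) If $0<\delta\le\frac12$ and $\delta\le\rho\le e^\eta\delta$, then $W_\rho\le1.2\,(W_\delta+W_{e^\eta\delta})$ and $W_{1-\rho}\le1.2\,(W_{1-\delta}+W_{1-e^\eta\delta})$.*

*Proof.* (i) In both cases, each factor on the left is at most $(1-\kappa)^{-1}$ times the corresponding factor on the right. Since $N\kappa\le8e^{-4}<0.15$, we have $(1-\kappa)^{-N}\le(1-N\kappa)^{-1}<1.2$.

(ii) In the coordinate $x=\log\frac{\rho}{1-\rho}$,

$$
\log W_\rho=\sum_i\log\bigl(1+e^xY(h,z_i)\bigr)-N\log(1+e^x).
$$

The second derivative of this function is at least $-N/4$. On an interval of length $l$, it therefore exceeds the larger endpoint value by at most $Nl^2/32$.

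In this coordinate, both intervals in the statement have length at most $\eta-\log(2-e^\eta)$. This expression is convex in $\eta$, vanishes at $0$, and is below $0.585$ at $\eta=1/4$. Hence $l\le2.34\eta$, and $e^{Nl^2/32}\le e^{0.172}<1.2$. ∎

## Appendix B. Proof of Lemma 4

*Step 1: Poisson samples.* Let $\mathcal Z^*$ be the disjoint union of the spaces $\mathcal Z^m$, $m\ge0$. For a finite measure $\zeta$ on $\mathcal Z$, the Poisson law with intensity $\zeta$ is the probability measure

$$
\Pi_\zeta=e^{-\zeta[\mathcal Z]}\sum_{m\ge0}\frac{\zeta^{\otimes m}}{m!}
$$

on $\mathcal Z^*$. Call a measurable set $B\subset\mathcal Z^*$ *decreasing* if it is invariant under permutations and closed under deletion of entries.

Let $\zeta'\le\zeta$. Up to order, a sample from $\Pi_\zeta$ is the concatenation of independent samples from $\Pi_{\zeta'}$ and $\Pi_{\zeta-\zeta'}$. Hence

$$
\Pi_{\zeta'}[B]\ge\Pi_\zeta[B]\qquad\text{for every decreasing }B. \tag{4}
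$$

Write $\Pi=\Pi_{N\nu}$. For decreasing $B$ and $m\le N$, deleting the last $N-m$ entries shows that $\nu^m[B\cap\mathcal Z^m]\ge\mathbb P\{S\in B\}$. A Poisson variable with integer mean $N$ is at most $N$ with probability at least $1/2$ (Teicher, 1955). Therefore

$$
\mathbb P\{S\in B\}\le2\,\Pi[B]. \tag{5}
$$

*Step 2: Likelihood ratios.* Fix $\lambda_1,\dots,\lambda_n\in\Gamma$, ordered so that $F_{\lambda_1}\le\dots\le F_{\lambda_n}$. Put $\zeta_{k,h}=Ne^{-F_{\lambda_k}(h,\cdot)}\cdot\nu$. This measure has total mass $N-N\psi_{\lambda_k}(h)$. By the definition of the Poisson law, the integrand in (2) with $\lambda=\lambda_k$ is thus the density of $\Pi_{\zeta_{k,h}}$ with respect to $\Pi$. By Fubini's theorem,

$$
\mu_k:=c(\lambda_k,\cdot)\cdot\Pi=\int\Pi_{\zeta_{k,h}}\,\mathbb P_H(dh)
$$

is a probability measure. For $k\ge2$ we have $\zeta_{k,h}\le\zeta_{k-1,h}$ for every $h$. So (4) gives $\mu_k[B]\ge\mu_{k-1}[B]$ for every decreasing $B$.

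*Step 3: Telescoping.* Let $B_0=\emptyset$ and $B_k=\{s\in\mathcal Z^*:\max_{j\le k}c(\lambda_j,s)>\tau\}$. Since $F_\lambda\ge0$, deleting an entry of $s$ cannot decrease $c(\lambda,s)$. Each $B_k$ is therefore a decreasing set. On $B_k\setminus B_{k-1}$ we have $c(\lambda_k,\cdot)>\tau$, so

$$
\tau\,\Pi[B_k\setminus B_{k-1}]\le\mu_k[B_k]-\mu_k[B_{k-1}]\le\mu_k[B_k]-\mu_{k-1}[B_{k-1}],
$$

where $\mu_0[B_0]$ is read as $0$. Summing over $k$ gives $\tau\,\Pi[B_n]\le\mu_n[B_n]\le1$. By (5), $\mathbb P\{S\in B_n\}\le2/\tau$.

*Step 4: All parameters.* Let the finite set of parameters increase to the set of all rational points of $\Gamma$. The bound persists by continuity of measure. The integrand in (2) is at most $e^N$, so $c(\cdot,s)$ is right-continuous by dominated convergence. Its supremum over $\Gamma$ therefore equals its supremum over the rational points. ∎

## Appendix C. Proof of Corollary 7

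Apply Theorem 5 to $F_\lambda=\lambda X/N$, and write $y=\lambda/N$. On one event of probability at least $1-\varepsilon$,

$$
(\mathbb Q\otimes\nu)[1-e^{-yX}]\le y\,\mathbb Q[\hat{\mathcal R}]+\Delta(\mathbb Q)\qquad\text{for all }y>0\text{ and all posteriors }\mathbb Q. \tag{6}
$$

(i) For $x\ge0$ and $\alpha\in(1,2]$ we have $1-e^{-x}\le\min(1,x)\le x^{\alpha-1}$. Integration gives $x\le1-e^{-x}+x^\alpha/\alpha$. Insert $x=yX$, integrate with respect to $\mathbb Q\otimes\nu$, use (6) and divide by $y$.

(ii) If $0<\mathbb Q[m_\alpha]<\infty$, choose $y^\alpha=\alpha\Delta(\mathbb Q)/((\alpha-1)\mathbb Q[m_\alpha])$ in (i). If $\mathbb Q[m_\alpha]$ is $0$ or $\infty$, the claim is trivial.

(iii) By concavity, $1-e^{-tX/b}\ge(1-e^{-t})X/b$. The first claim follows from (6) with $y=t/b$.

For the second claim, write $a=\mathbb Q[\hat{\mathcal R}]$. If $a=0$, let $t\to\infty$. Otherwise choose $t=\sqrt{2b\Delta(\mathbb Q)/a}$, so that $(1-e^{-t})\mathbb Q[\mathcal R]\le a(t+t^2/2)$. From $e^t\ge1+t+t^2/2$ we get

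$$
1-e^{-t}\ge\frac{t+t^2/2}{1+t+t^2/2}.
$$

Hence $\mathbb Q[\mathcal R]\le a(1+t+t^2/2)$, which is the claim. ∎

## Appendix D. Proof of Lemma 13

Define the disjoint sets $A_k=\{f_k>\tau\}\setminus\bigcup_{j<k}\{f_j>\tau\}$. For a set $I$ of indices, put $a_I=\sum_{k\in I}\nu^N[A_k]$. We must bound $a=a_{\{1,\dots,n\}}$.

Let $S_1,\dots,S_n$ be the Markov chain with $S_1\sim\nu^N$ and transition $T_{\beta_k/\beta_{k+1}}$ from $S_k$ to $S_{k+1}$. Every $S_k$ has law $\nu^N$. The count

$$
J=\sum_{k=1}^n\mathbf 1_{A_k}(S_k)
$$

therefore has mean $a$.

*Step 1: The count is rarely positive.* Since $\nu[Y(h,\cdot)]=1$, we have $T_\rho W_{\rho'}(h,\cdot)=W_{\rho\rho'}(h,\cdot)$ for $\rho'\le1$. For $\rho'>1$ the left-hand side vanishes. Hence $T_{\beta_k/\beta_{k+1}}f_{k+1}\le f_k$. So $(f_k(S_k))_k$ is a non-negative supermartingale with initial mean at most $\mu[\mathcal H]$. Ville's maximal inequality gives

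$$
\mathbb P\{J>0\}\le\mathbb P\Bigl\{\max_kf_k(S_k)>\tau\Bigr\}\le\frac{\mu[\mathcal H]}{\tau}. \tag{7}
$$

*Step 2: Its second moment is small.* By the semigroup property,

$$
\mathbb E[J^2]=a+2\sum_{j<k}\bigl\langle\mathbf 1_{A_j},T_{\beta_j/\beta_k}\mathbf 1_{A_k}\bigr\rangle .
$$

Bisect $\{1,\dots,n\}$ repeatedly into intervals, as evenly as possible. After $\lceil\log_2n\rceil$ rounds only singletons remain, and each pair $j<k$ has been separated exactly once.

Suppose that $I$ is split into a lower part $I_-$ and an upper part $I_+$, and let $m=\max I_-$. By self-adjointness and Lemma 17, the pairs separated by this split contribute

$$
\Bigl\langle\sum_{j\in I_-}T_{\beta_j/\beta_m}\mathbf 1_{A_j},\ \sum_{k\in I_+}T_{\beta_m/\beta_k}\mathbf 1_{A_k}\Bigr\rangle\le4\sqrt{a_{I_-}a_{I_+}}\le2a_I
$$

to the sum. The intervals split in one round are disjoint, so each round contributes at most $2a$. Thus $\mathbb E[J^2]\le(1+4\lceil\log_2n\rceil)\,a$.

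By Cauchy–Schwarz, $a^2\le\mathbb P\{J>0\}\,\mathbb E[J^2]$. Together with (7), this proves the lemma. ∎

## Appendix E. Proof of Lemma 14

Let $\eta$ and $\kappa$ be as in Lemma 18. Put

$$
\Lambda=1+4\lceil\log_2(N+3)\rceil,\qquad\tau=3\Lambda/\varepsilon .
$$

For $N\ge16$ we have $\Lambda\le6+4\log_2N\le8\log N$. We suppress the argument $S$.

*Step 1: Two grids.* Let $\delta_j=\frac12e^{-j\eta}$ for $0\le j\le N$, so that $\delta_N=\kappa$. By Lemma 13 with $w\equiv1$ and $\mu=\mathbb P_H$, with probability at least $1-\Lambda/\tau$,

$$
\mathbb P_H[W_\rho]\le\tau\qquad\text{for all }\rho\in\{\kappa,1-\delta_0,\dots,1-\delta_N\}. \tag{8}
$$

For $j\in\mathbb Z$, let $H_j=\{h:\kappa e^{-\eta}\le e^{j\eta}q(h)\le e^\eta/2\}$. The indices $j$ with $h\in H_j$ form a run of at most $N+3$ consecutive integers. Partition $\mathbb Z$ into blocks of $N+3$ consecutive integers. For each block $I$, apply Lemma 13 with $w=q$, with $\beta_j=e^{j\eta}$ for $j\in I$, and with $\mu$ the restriction of $\mathbb P_H$ to $\bigcup_{j\in I}H_j$.

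Each $h$ belongs to at most two of these unions, so their prior masses sum to at most $2$. Hence, with probability at least $1-2\Lambda/\tau$,

$$
\int_{H_j}W_{e^{j\eta}q(h)}(h)\,\mathbb P_H(dh)\le\tau\qquad\text{for all }j\in\mathbb Z. \tag{9}
$$

If $q(h)=0$, then $X(h,\cdot)=1$ holds $\nu$-almost surely. By Fubini's theorem, it is therefore almost sure that $1-X(h,Z_i)=q(h)Y(h,Z_i)$ for all $i$ and $\mathbb P_H$-almost all $h$. We fix a sample for which this, (8) and (9) hold. Such samples have probability at least $1-\varepsilon$, and the rest of the proof is deterministic.

*Step 2: A summable weight.* Fix $0<u<v$, and put

$$
\rho(h)=\frac{(v-u)q(h)}{\sigma(h)}=1-\frac{u}{\sigma(h)},\qquad G(x)=e^{N(1+x-e^x)}.
$$

For $\mathbb P_H$-almost all $h$,

$$
\Phi_{u,v}(h)=G(\log\sigma(h))\,W_{\rho(h)}(h).
$$

The function $G$ is unimodal with maximum $G(0)=1$. By Stirling's bound,

$$
\int_{\mathbb R} G(x)\,dx=e^NN^{-N}(N-1)!\le e^{1/(12N)}\sqrt{2\pi/N}\le2.52\,\eta .
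$$

Let $\bar G(x)=\sup_{|x'-x|\le\eta}G(x')$. This function is also unimodal with maximum $1$, and its integral is $2\eta+\int G$. The sum of a non-negative unimodal function over a grid of spacing $\eta$ is at most its maximum plus $\eta^{-1}$ times its integral. Thus

$$
\sum_{j\in\mathbb Z}\bar G(x+j\eta)\le5.52\qquad\text{for every }x\in\mathbb R. \tag{10}
$$

*Step 3: Comparison with the grids.* We split $\mathcal H$ according to the value of $\rho=\rho(h)$.

(a) Suppose that $\rho\le\kappa$ or $\rho\ge1-\kappa$. Lemma 18(i) gives $\Phi_{u,v}\le1.2\,(W_\kappa+W_{1-\kappa})$. By (8), this region contributes at most $1.2\cdot2\tau$ to $\mathbb P_H[\Phi_{u,v}]$.

(b) Suppose that $\kappa<\rho\le\frac12$. Choose $k$ with $e^{k\eta}\le(v-u)/\sigma(h)<e^{(k+1)\eta}$. For both $j=k$ and $j=k+1$, we have $h\in H_j$, and $\log\sigma(h)$ is within $\eta$ of $\log(v-u)-j\eta$. Lemma 18(ii) with $\delta=e^{k\eta}q(h)$ gives

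$$
\Phi_{u,v}(h)\le1.2\sum_{j\in\mathbb Z}\bar G\bigl(\log(v-u)-j\eta\bigr)\,\mathbf 1_{H_j}(h)\,W_{e^{j\eta}q(h)}(h).
$$

By (9) and (10), this region contributes at most $1.2\cdot5.52\,\tau$.

(c) Suppose that $\frac12<\rho<1-\kappa$. Choose $k<N$ with $\delta_{k+1}\le u/\sigma(h)\le\delta_k$. For both $j=k$ and $j=k+1$, the number $\log\sigma(h)$ is within $\eta$ of $\log(2u)+j\eta$. Lemma 18(ii) with $\delta=\delta_{k+1}$ gives

$$
\Phi_{u,v}(h)\le1.2\sum_{j=0}^N\bar G\bigl(\log(2u)+j\eta\bigr)\,W_{1-\delta_j}(h).
$$

By (8) and (10), this region also contributes at most $1.2\cdot5.52\,\tau$.

Adding the three contributions, we obtain for all $0<u<v$

$$
\mathbb P_H[\Phi_{u,v}]\le1.2\cdot13.04\,\tau\le\frac{47\Lambda}{\varepsilon}\le\frac{400\log N}{\varepsilon}. \qquad ∎
$$

## References

- P. Alquier (2024). User-friendly introduction to PAC-Bayes bounds. arXiv:2110.11216.
- P. K. Banerjee and G. Montúfar (2021). Information complexity and generalization bounds. arXiv:2105.01747.
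- I. Casado, L. A. Ortega, A. Pérez and A. R. Masegosa (2024). PAC-Bayes-Chernoff bounds for unbounded losses. *NeurIPS*. arXiv:2401.01148.
- O. Catoni (2007). *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning*. arXiv:0712.0248.
- M. D. Donsker and S. R. S. Varadhan (1975). Asymptotic evaluation of certain Markov process expectations for large time, I. *Comm. Pure Appl. Math.* 28.
- A. Y. K. Foong, W. P. Bruinsma, D. R. Burt and R. E. Turner (2021). How tight can PAC-Bayes be in the small data regime? *NeurIPS*. arXiv:2106.03542.
- J. Langford (2002). *Quantitatively Tight Sample Complexity Bounds*. PhD thesis, Carnegie Mellon University.
- J. Langford and M. Seeger (2001). Bounds for averaging classifiers. Technical report, Carnegie Mellon University.
- A. Maurer (2003). A bound on the deviation probability for sums of non-negative random variables. *J. Inequal. Pure Appl. Math.* 4.
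- A. Maurer (2004). A note on the PAC Bayesian theorem. arXiv:cs/0411099.
- J. Ming, A. Ramdas, Y. Shen, R. Wang and I. Waudby-Smith (2026). Combining e-values using demi-supermartingales. arXiv:2603.10329.
- M. Mitzenmacher and E. Upfal (2005). *Probability and Computing*. Cambridge University Press.
- C. M. Newman and A. L. Wright (1982). Associated random variables and martingale inequalities. *Z. Wahrsch. Verw. Gebiete* 59.
- P. Ochs and M. Sucker (2024). A probabilistic framework for learnable optimization algorithms. arXiv:2408.11629.
- B. Rodríguez-Gálvez, R. Thobaben and M. Skoglund (2024a). More PAC-Bayes bounds: From bounded losses, to losses with general tail behaviors, to anytime validity. *JMLR* 25. arXiv:2306.12214.
- B. Rodríguez-Gálvez, O. Rivasplata, R. Thobaben and M. Skoglund (2024b). A note on generalization bounds for losses with finite moments. arXiv:2403.16681.
- G.-C. Rota (1962). An "Alternierende Verfahren" for general positive operators. *Bull. Amer. Math. Soc.* 68.
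- R. Sambharya and B. Stellato (2024). Data-driven performance guarantees for classical and learned optimizers. arXiv:2404.13831.
- Y. Seldin (2025). *Machine Learning. The Science of Selection under Uncertainty*. arXiv:2509.21547.
- D. Spector and C. B. Stockdale (2026). The weak-type (1,1) bound for the Hardy–Littlewood maximal function is $O(\sqrt n\log n)$. arXiv:2609.05377.
- E. M. Stein (1961). On the maximal ergodic theorem. *Proc. Natl. Acad. Sci. USA* 47.
- M. Sucker, J. Fadili and P. Ochs (2024). Learning-to-optimize with PAC-Bayesian guarantees: Theoretical considerations and practical implementation. arXiv:2404.03290.
- M. Sucker and P. Ochs (2024). A generalization result for convergence in learning-to-optimize. arXiv:2410.07704.
- H. Teicher (1955). An inequality on Poisson probabilities. *Ann. Math. Statist.* 26.
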